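\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Layer}{\mathcal{L}}
\newcommand{\SP}{\operatorname{SP}}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\jmax}{j_{\max}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Beeping a Shortest Path in Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study shortest paths in anonymous, randomized beeping networks of diameter $D$ that have a designated source and whose nodes know a polynomial upper bound on their number $n$. Dufoulon, Emek, and Gelles (ITCS 2023) showed how to mark, with high probability, a shortest path from the source to one destination in $O(D\log\log n+\log^3 n)$ rounds, and a shortest-path tree to any set of destinations in $O(D\log^2 n+\log^3 n)$ rounds.

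We improve both bounds under the same assumptions. Our path algorithm takes $O(D+\log n)$ rounds and succeeds with high probability, and a matching lower bound shows that this is optimal. Our tree algorithm takes $O(D+\log^3 n)$ rounds and succeeds with high probability, which is optimal when $D\ge\log^3 n$.

The main tool is a procedure that elects one node in each of many distance layers using keys of only $O(\log\log n)$ bits. An individual election may fail, but all elections are tested and repaired concurrently, so that the cost of a high success probability is additive.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Finding a shortest route between two nodes is a basic service of a communication network. When neighbors can exchange messages, it takes $O(D)$ rounds, where $D$ is the diameter: one builds a breadth-first search tree and follows its parent pointers. The \emph{beeping model} of Cornejo and Kuhn~\cite{CK10} offers much less. In each round a node either beeps or listens, and a listener finds out only whether at least one neighbor beeped. Distances from a source can still be computed in $O(D)$ rounds. The difficulty is to follow a pointer, because a node has no direct way to single out one of its neighbors.

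Dufoulon, Emek, and Gelles~\cite{DEG23} introduced the shortest path problem in this model, and we work in their setting throughout. The network is a connected graph $G=(V,E)$ with $n$ anonymous randomized nodes, which know a polynomial upper bound on $n$. There is a designated \emph{source} $s$ and a set $Y$ of \emph{destinations}. Every node outputs a bit, and the nodes that output $1$ must form a shortest path from $s$ to some destination. In a second task they must form a tree that consists of one shortest path for each destination.

Electing the nodes of a path one after another takes $O(D\log n)$ rounds. In~\cite{DEG23} this is reduced to $O(D\log\log n+\log^3 n)$, and the tree task is solved in $O(D\log^2 n+\log^3 n)$ rounds. To our knowledge these are the best previous bounds. Both rest on a \emph{hypergraph bipartite decomposition} (HBD), which takes $O(\log^3 n)$ rounds to compute and lets every node address one neighbor by one of $O(\log^2 n)$ colors. That number of colors is necessary in general~\cite{ABLP91,DEG23}, so a better decomposition would not remove the cost of announcing a color at every hop.

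Is a superconstant cost per hop inherent in the problem? We show that it is not, and that the additive term can be made logarithmic at the same time (Theorem~\ref{thm:single} gives the exact statement).

\begin{theorem}[single path, simplified]
\label{thm:single-intro}
In the setting above, a shortest path from $s$ to some destination can be constructed in $O(D+\log n)$ rounds whp.\footnote{\emph{With high probability} (whp) means with probability at least $1-n^{-c}$, where the constant $c>0$ can be chosen freely.} Every algorithm that succeeds whp needs $\Omega(D+\log n)$ rounds in the worst case.
\end{theorem}

The tree task is harder, since many paths pass through the same layers and disturb one another. Here too we obtain a constant cost per hop, and the additive term stays as it was (see Theorem~\ref{thm:tree}).

\begin{theorem}[multiple paths, simplified]
\label{thm:tree-intro}
In the setting above, a shortest-path tree from $s$ to all destinations can be constructed in $O(D+\log^3 n)$ rounds whp.
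\end{theorem}

Theorem~\ref{thm:tree-intro} is optimal for $D\ge\log^3 n$. We do not know whether its additive term can be reduced.

\subsection{Our Techniques}

\paragraph{Skipping Layers}
Group the nodes into layers by their distance from $s$. A node on the path does not have to choose its immediate successor. It can choose a \emph{checkpoint} among its descendants $h$ layers further out. If the candidates hold $m$-bit keys, a pipelined competition finds the largest key in $O(h+m)$ rounds, which is constant per layer when $h\ge m$. Once checkpoints are fixed, the gaps between them can be filled in parallel. However, keys that are distinct whp have $\Omega(\log n)$ bits. Halving the gaps recursively with such keys takes $O(D+\log D\log n)$ rounds, which is not yet optimal.

\paragraph{Repairing Unreliable Elections}
We use keys of $O(w)$ bits, where $w=\Theta(\log\log n)$, and accept that an election ends in a tie with probability up to $2^{-w}$. The algorithm runs in iterations of $O(w)$ rounds. In each iteration, every checkpoint runs a short test of whether it has exactly one successor, and holds a new election if the test fails. A correct prefix of the checkpoint sequence is never damaged. Moreover, it grows in each iteration with probability at least $1-2^{-w}$, whatever the state of the later layers. A delay of $O(w)$ rounds thus has probability at most $2^{-w}$, and $O(\log n)$ spare rounds suffice for the entire sequence. We apply this procedure twice: first to every $w$-th layer, and then to all layers of all gaps in parallel.

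\paragraph{Ranked Portals}
For the tree, we cut the layers into blocks of height $\Theta(\log n)$ and first decide which nodes on the block boundaries belong to the tree. We call them \emph{portals}. Filling the blocks independently creates a problem: paths may merge and bypass a portal, which is then left as a leaf that is not a destination. We therefore give each portal one of $O(\log^2 n)$ ranks, in such a way that it is the unique best-ranked portal ancestor of some node that must be connected. The nodes for which a given portal is uniquely best form its \emph{cell}. Cells of equal rank do not interfere, so the single path algorithm can run in all of them at once. This gives every portal a path of its own, at a cost of $O(\log n)$ rounds per rank. The remaining nodes can then be attached freely.

\subsection{Additional Related Work}

From~\cite{DEG23} we take the two problems and the wake-up phase, which is the only beeping algorithm that we use without proof. The tickets of Section~\ref{sec:tickets} are a version of their HBD procedure for ancestors in place of neighbors, and are related to the Decay protocol~\cite{BGI92}. The last stage of our tree algorithm is essentially their tree construction, run inside short blocks.

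Pipelined beep waves and the separation of layers modulo $3$ appear in~\cite{GH13,CD19}. Leader election with beeps was studied in~\cite{GH13,FSW14} and solved in optimal $O(D+\log n)$ time by Dufoulon, Burman, and Beauquier~\cite{DBB18}. Our Lemma~\ref{lem:max} is a simple layered counterpart of that result, and it uses bitwise elimination through relays as in~\cite{FSW14}. A path needs up to $D$ elections, each depending on the preceding one, and Theorem~\ref{thm:single-intro} performs all of them within the time bound of a single election. General simulations of message passing by beeps~\cite{Dav23,GKKM25} have an overhead that is at least linear in the maximum degree.

Several other ingredients have well-known precedents. Maxima of geometric variables are a standard tool, in the spirit of probabilistic counting~\cite{FM85} and of Willard's selection protocol~\cite{Wil86}. Repeating cheap tests, in place of amplifying every step, is familiar from noisy search~\cite{FRPU94}, and local checking and correction is familiar from self-stabilization~\cite{APV91}. Ghaffari, Haeupler, and Khabbazian~\cite{GHK15} preprocess blocks of layers in parallel in order to broadcast in $O(D+\log^6 n)$ rounds in radio networks with collision detection. They build on the gathering trees of~\cite{GPX07}, in which paths of equal rank do not collide. Our ranks serve a similar purpose but are defined and computed differently.

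\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notations}
Logarithms are binary and $[k]=\{1,\dots,k\}$. The \emph{layer} $\Layer_i$ consists of the nodes at distance $i$ from $s$. If $u\in\Layer_i$ and $v\in\Layer_{i+1}$ are adjacent, then $u$ is a \emph{parent} of $v$ and $v$ is a \emph{child} of $u$. An \emph{outward path} moves from a parent to a child in every step. We write $u\preceq v$, and call $u$ an \emph{ancestor} of $v$, if there is an outward path from $u$ to $v$, possibly of length zero. We write $u\preceq_U v$ if there is such a path inside the node set $U$.

For a nonempty bit string $x$, the \emph{codeword} $\enc(x)$ is $x$ followed by its complement. The bitwise OR of a family of codewords of equal length is the zero string if and only if the family is empty. It is a codeword if and only if the family is nonempty and all its members are equal.

\paragraph{Model and Setting}
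Rounds are synchronous. A listening node learns whether some neighbor beeps, and a beeping node learns nothing. Nodes have independent private random bits and no identifiers. They know a common bound $N$ with $n\le N\le n^{O(1)}$, and each node knows whether it is the source and whether it is a destination. Initially all nodes sleep. Destinations may be woken externally at arbitrary times, and any node wakes when a neighbor beeps. Time is counted from the first wake-up.

The remaining tools of this section assume that nodes know their layers and share a clock. Theorem~\ref{thm:wakeup} below provides both.

\paragraph{Ticks}
In a \emph{tick}, each node sends one bit to its children and one bit to its parents. It receives the OR of the bits sent to it by its parents and, separately, the OR of the bits sent to it by its children. A tick is implemented by two triples of rounds. In the first triple, a node of $\Layer_i$ uses round $i\bmod 3$ to send its bit for the children, beeping if the bit is $1$, and listens in round $(i-1)\bmod 3$. In the second triple, it uses round $i\bmod 3$ to send its bit for the parents and listens in round $(i+1)\bmod 3$.

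\paragraph{Regions}
A \emph{region} is a set $U\subseteq\Layer_a\cup\dots\cup\Layer_b$ together with the interval $[a,b]$, where $a<b$. Its \emph{height} is $b-a$, and we write $U[i]=U\cap\Layer_i$. The members of a region know that they belong to it, and they know $a$ and $b$. Only members take part in a procedure that runs \emph{in} $U$. For the purposes of this procedure, the nodes of $U[a]$ do not communicate with their parents, and those of $U[b]$ do not communicate with their children.

Two regions are \emph{compatible} if their intervals share at most one index, or if they are disjoint and no parent--child edge joins them. Pairwise compatible regions can run procedures concurrently without interference. Indeed, the edges between $\Layer_j$ and $\Layer_{j+1}$ are used only by regions whose intervals contain both $j$ and $j+1$, and any two such regions are disjoint and are not joined by any of these edges. All our procedures obey their stated time bounds on every input, even one that violates their hypotheses. We pad them with silent ticks so that concurrent executions end together.

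\paragraph{Beep Waves}
We use beep waves in the following form. Nodes with nothing to send hold the zero string.

\begin{lemma}
\label{lem:wave}
Suppose that each node $u$ of a region $U$ of height $h$ holds a string $x_u\in\{0,1\}^m$. In $h+m$ ticks, every $v\in U$ can learn the bitwise OR of the strings $x_u$ with $u\preceq_U v$ (an \emph{outward wave}). The same holds for the strings $x_u$ with $v\preceq_U u$ (an \emph{inward wave}).
\end{lemma}

\begin{proof}
A node of $U[a+i]$ sends bit $j$ of its result to its children in tick $i+j$. This bit is the OR of bit $j$ of its own string and, if $i\ge1$, the bit received from its parents in the preceding tick. Inward waves are symmetric.
\end{proof}

\paragraph{Geometric Variables}
A \emph{geometric} variable takes each integer value $t\ge1$ with probability $2^{-t}$. It exceeds $t$ with probability $2^{-t}$.

\begin{lemma}
\label{lem:geom}
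Let $g_1,\dots,g_k$ be independent geometric variables, $k\ge1$, and let $\nu$ be the number of them that attain the maximum. Then $\Pr(\nu=1)\ge1/2$ and $\E\binom{\nu}{2}\le4$.
\end{lemma}

\begin{proof}
Both claims are trivial for $k=1$. Otherwise let $m_i=\max_{j\ne i}g_j$. We have $\Pr(g_i>t)=\frac12\Pr(g_i\ge t)$ for every $t\ge1$, and hence
\[
\Pr(\nu=1)=\sum_i\Pr(g_i>m_i)=\frac12\sum_i\Pr(g_i\ge m_i)\ge\frac12 .
\]
Next, $\E\binom{\nu}{2}=\binom k2 Q$, where $Q=\sum_{t\ge1}4^{-t}(1-2^{-t})^{k-2}$. For $i\ne j$ and $t\ge1$, consider the event that $g_i=t+2$, $g_j=t+1$, and all other variables are at most $t$. These events are pairwise disjoint, and their probabilities sum to $k(k-1)Q/8$. Thus $\binom k2Q\le4$.
\end{proof}

\section{Problem Statement and Algorithm Overview}
\label{sec:overview}

We solve the two tasks in the general form given in~\cite{DEG23}. Let $I$ be the set of indices $i\ge1$ for which $\Layer_i$ contains a destination. The source holds a \emph{distance policy} $\pi$ that selects a set $J=\pi(I)\subseteq I$, which is assumed to be nonempty. Let $Y_J$ be the set of destinations in the layers indexed by $J$, and let $\jmax=\max J$. Each node $v$ outputs a bit $z_v$.

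In the \emph{single shortest path} task, $\{v: z_v=1\}$ must be the node set of a shortest path from $s$ to some node of $Y_J$. In the \emph{shortest-path tree} task, it must be the node set of a \emph{$Y_J$-spanning shortest-path tree}. This is a tree that is the union of shortest paths from $s$, one to each node of $Y_J$. In particular, when the tree is rooted at $s$, all its leaves belong to $Y_J$.

\subsection{Scheme Overview}

\paragraph{The Wake-Up Phase}
Let $\SP_J$ be the set of nodes that lie on a shortest path from $s$ to a node of $Y_J$. Both algorithms begin with the following procedure.

\begin{theorem}[{\cite[Theorem~5]{DEG23}}]
\label{thm:wakeup}
There is a deterministic procedure that takes $O(D)$ rounds and ends in the same round at all nodes. At its end, each node knows its distance from $s$, the eccentricity of $s$, the set $J$, and whether it belongs to $\SP_J$.
\end{theorem}

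Nodes outside $\SP_J$ then output $0$ and remain silent. In Sections~\ref{sec:checkpoints}--\ref{sec:tree} we restrict the graph and its layers to $\SP_J$. Thus the layers are $\Layer_0,\dots,\Layer_{\jmax}$, and $s$ is an ancestor of every node.

\paragraph{Single Path Construction}
Section~\ref{sec:checkpoints} develops the checkpoint election procedure. Section~\ref{sec:single} applies it twice to obtain the following bound, which holds for every error probability.

\begin{theorem}
\label{thm:single}
For every distance policy and every $\eps\in(0,1/2]$ known to the nodes, there is an algorithm that terminates in
\[
O\bigl(D+(\log\log n)^2+\log(1/\eps)\bigr)
\]
rounds and solves the single shortest path task with probability at least $1-\eps$. In particular, $O(D+\log n)$ rounds suffice whp.
\end{theorem}

\paragraph{Shortest-path Tree Construction}
The tree algorithm selects portals, builds a path in the cell of each portal, and then attaches all remaining nodes that must be connected. It is analyzed in Section~\ref{sec:tree}.

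\begin{theorem}
\label{thm:tree}
For every distance policy, there is an algorithm that terminates in $O(D+\log^3 n)$ rounds and solves the shortest-path tree task whp.
\end{theorem}

\paragraph{Lower Bound}
The next theorem is proved in Section~\ref{sec:lower}. It applies to both tasks, since they coincide when there is one destination.

\begin{theorem}
\label{thm:lower}
For all $n$ and $D$ with $2\le D\le n-2$, there is an anonymous $n$-node network of diameter $D$ with one destination such that the following holds for every $\eps\in(0,1/2]$. An algorithm that constructs a shortest path within $T$ rounds with probability at least $1-\eps$ must have $T=\Omega(D+\log(1/\eps))$.
\end{theorem}

Theorem~\ref{thm:single-intro} follows from Theorems~\ref{thm:single} and~\ref{thm:lower} with inverse polynomial $\eps$. Theorem~\ref{thm:tree-intro} is the case $J=I$ of Theorem~\ref{thm:tree}.

\section{Checkpoint Election}
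\label{sec:checkpoints}

We first describe a single election and then combine many of them.

\paragraph{Finding the Largest Key}
A wave computes the OR of the keys and not their maximum. To obtain the maximum, we silence a node as soon as one of its parents sends a larger bit than it does. This feedback travels only one hop, so the bits can still be pipelined.

\begin{lemma}
\label{lem:max}
Let $U$ be a region with interval $[a,b]$ and height $h$. Suppose that each node of a set $C\subseteq U[b]$ holds an $m$-bit key; keys need not be distinct. There is a deterministic procedure of $O(h+m)$ ticks that declares some nodes of $C$ \emph{winners}. If $C\ne\emptyset$, $U[a]=\{r\}$, and $r\preceq_U v$ for all $v\in C$, then the winners are exactly the holders of the lexicographically largest key.
\end{lemma}

\begin{proof}
Parents, children, and ancestors are taken within $U$. Each $v\in U$ computes bits $\sigma_1(v),\dots,\sigma_m(v)$. We say that $v$ \emph{loses at position $j$} if $\sigma_j(v)=0$ while $\sigma_j(u)=1$ for some parent $u$ of $v$. If $v$ has lost at a position before $j$, then $\sigma_j(v)=0$. Otherwise,
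\[
\sigma_j(v)=
\begin{cases}
\text{bit $j$ of the key of $v$} & \text{if } v\in C,\\
0 & \text{if } v\in U[b]\setminus C,\\
\text{the OR of $\sigma_j$ over the children of $v$} & \text{if } v\notin U[b].
\end{cases}
\]
A node $v\in U[b-i]$ sends $\sigma_j(v)$ in both directions in tick $i+2j-1$. In tick $i+2j-2$, its children send their bits $\sigma_j$ and, if $j\ge2$, its parents send their bits $\sigma_{j-1}$. So $v$ has the information that it needs in time, and the computation ends within $h+2m$ ticks. The nodes of $U[a]$ then send their strings $\sigma_1\cdots\sigma_m$ in an outward wave. A node of $C$ wins if it receives its own key.

We first claim that
\begin{equation}
\label{eq:prefix}
\text{if $\sigma_j(v)=1$, then $\sigma_1(v)\cdots\sigma_j(v)$ is a prefix of some key.}
\end{equation}
The proof is by induction on the layer of $v$, from $b$ down to $a$. As $\sigma_j(v)=1$, the node $v$ has not lost before $j$. If $v\in U[b]$, the string is therefore a prefix of its own key. Otherwise $v$ has a child $v'$ with $\sigma_j(v')=1$, which has not lost before $j$ either. For $j'<j$ we have $\sigma_{j'}(v)\ge\sigma_{j'}(v')$, and a strict inequality would make $v'$ lose at $j'$. Hence $v$ and $v'$ agree on their first $j$ bits, and the induction hypothesis for $v'$ gives~\eqref{eq:prefix}.

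Now let $x$ be the largest key, fix a node $v^*$ that holds it, and let $P$ be the set of ancestors of $v^*$. We show by induction on $j$ that $\sigma_j(v)=x_j$ for all $v\in P$. Suppose that this holds at all earlier positions. The parents of a node of $P$ are in $P$, so no node of $P$ has lost before $j$. If $x_j=1$, this bit therefore propagates from $v^*$ to all of $P$. If $x_j=0$ and $\sigma_j(v)=1$ for some $v\in P$, then by~\eqref{eq:prefix} some key begins with $x_1\cdots x_{j-1}1$, which contradicts the choice of $x$. Since $r\in P$, the final wave delivers $x$ to all of $C$.
\end{proof}

\paragraph{Short Keys}
Fix
\[
w=\lceil\log\log N\rceil+4 \qquad\text{and}\qquad \Gamma=\lceil\log N\rceil+w+2 .
\]
To draw a \emph{short key}, a node draws a geometric variable $g$, writes $\min\{g,\Gamma\}$ in binary on $\lceil\log(\Gamma+1)\rceil$ bits, and appends $w+4$ uniformly random bits. A short key has $O(w)$ bits.

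\begin{lemma}
\label{lem:keys}
Among $k$ independent short keys, where $1\le k\le N$, the largest occurs only once with probability at least $1-2^{-w-1}$.
\end{lemma}

\begin{proof}
A tie requires that some geometric variable exceeds $\Gamma$, or that two of the nodes with the largest geometric variable append the same bits. By Lemma~\ref{lem:geom}, its probability is at most $N2^{-\Gamma}+4\cdot2^{-w-4}\le2^{-w-1}$.
\end{proof}

\paragraph{Electing a Chain}
A region $U$ with interval $[a,b]$ is \emph{proper} if $U[a]$ consists of a single node $r$ and every node of $U\setminus U[b]$ has a child in $U$. Algorithm~\ref{alg:chain} receives a proper region and indices $a=a_0<a_1<\dots<a_q=b$ known to its members. It maintains a set $S_i\subseteq U[a_i]$ of tentative checkpoints for each $i$. These sets are stored implicitly: a node knows whether it is a member.

\begin{algorithm}[ht]
\caption{Checkpoint election with error parameter $\lambda$}
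\label{alg:chain}
\begin{algorithmic}[1]
\State $S_0\gets U[a]$, and $S_i\gets\emptyset$ for all $i\in[q]$
\For{$2q+\lceil2\lambda/w\rceil$ iterations}
  \ForAll{$i\in[q]$ concurrently, in the part of $U$ with interval $[a_{i-1},a_i]$}
    \State the nodes of $S_{i-1}$ send a $1$ in an outward wave
    \State $W_i\gets$ the region reached, including $S_{i-1}$; \ $C_i\gets W_i[a_i]$
    \State each node of $S_i\cap C_i$ draws a fresh $x\in\{0,1\}^{w+1}$ and sends $\enc(x)$ inward in $W_i$
    \State each node of $S_{i-1}$ whose result is not a codeword sends an \emph{alarm} outward in $W_i$
    \State the nodes of $C_i$ draw fresh short keys and apply Lemma~\ref{lem:max} in $W_i$
    \State $S_i'\gets\{\text{nodes of $S_i\cap C_i$ that heard no alarm}\}\cup\{\text{winners that heard an alarm}\}$
  \EndFor
  \State $S_i\gets S_i'$ for all $i\in[q]$
\EndFor
\end{algorithmic}
\end{algorithm}

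\begin{lemma}
\label{lem:chain}
Let $U$ be proper, let $a_i-a_{i-1}\le w$ for all $i\in[q]$, and let $\lambda\ge1$. Algorithm~\ref{alg:chain} takes $O(qw+\lambda)$ ticks. With probability at least $1-2^{-\lambda}$, it ends with singletons $S_i=\{v_i\}$ such that $r=v_0\preceq_U v_1\preceq_U\dots\preceq_U v_q$.
\end{lemma}

\begin{proof}
The $q$ parts of $U$ are pairwise compatible. They have height at most $w$, and all strings have $O(w)$ bits. An iteration thus takes $O(w)$ ticks, which gives the time bound.

Define the \emph{progress} $p$ as the largest index such that $S_0,\dots,S_p$ are singletons $\{v_0\},\dots,\{v_p\}$ with $v_0\preceq_U\dots\preceq_U v_p$. Consider one iteration, and condition on everything that happened before it. For $1\le i\le p$ we have $S_i\cap C_i=\{v_i\}$. The node $v_{i-1}$ receives a codeword and raises no alarm, so $S_i'=S_i$. Hence the progress never decreases.

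Suppose that $p<q$, and let $i=p+1$. The first layer of $W_i$ is $\{v_p\}$, and $C_i$ is the set of all $v\in U[a_i]$ with $v_p\preceq_U v$. It is nonempty because $U$ is proper. If $v_p$ raises an alarm, then all of $C_i$ hears it, and by Lemma~\ref{lem:max} the set $S_i'$ consists of the holders of the largest key. If $v_p$ raises no alarm, then $S_i'=S_i\cap C_i$. There are three cases.
\begin{itemize}
\item If $|S_i\cap C_i|=1$, there is no alarm, and $S_i'$ is a single node of $C_i$.
\item If $|S_i\cap C_i|=0$, then $v_p$ receives the zero string and raises an alarm.
\item If $|S_i\cap C_i|\ge2$, then $v_p$ raises an alarm unless all these nodes drew the same string $x$. The latter has probability at most $2^{-w-1}$.
\end{itemize}
Together with Lemma~\ref{lem:keys}, this shows that $S_i'$ is a single node of $C_i$ with probability at least $1-2^{-w}$. In that event the progress increases.

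Call an iteration \emph{bad} if it starts with $p<q$ and does not increase $p$. Every iteration is bad with conditional probability at most $2^{-w}$, so any $t$ specified iterations are all bad with probability at most $2^{-wt}$. Take $t=q+\lceil2\lambda/w\rceil$. There are $q+t\le2t$ iterations, and if the final progress is less than $q$, then at least $t$ of them are bad. Since $w\ge4$, this has probability at most
\[
\binom{q+t}{t}2^{-wt}\le2^{(2-w)t}\le2^{-wt/2}\le2^{-\lambda}. \qedhere
\]
\end{proof}

\section{Single Shortest Path Construction}
\label{sec:single}

We present the construction for a general region, because the tree algorithm will use it in that form. The input is a region $U$ with interval $[a,b]$ and first layer $\{r\}$, together with a set $X\subseteq U$ of admissible endpoints, each of which knows that it is in $X$. Algorithm~\ref{alg:path} trims the region so that it becomes proper, and then elects checkpoints at two scales.

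\begin{algorithm}[ht]
\caption{Path construction from $r$ to $X$ with error parameter $\lambda$}
\label{alg:path}
\begin{algorithmic}[1]
\State $b'\gets$ the largest index of a layer that meets $X$ \label{line:last}
\State $U'\gets\{v\in U: v\preceq_U x\text{ for some }x\in X\cap\Layer_{b'}\}$, with interval $[a,b']$ \label{line:trim}
\State $q\gets\lceil(b'-a)/w\rceil$, and $a_i\gets\min\{a+iw,b'\}$ for $0\le i\le q$
\State run Algorithm~\ref{alg:chain} in $U'$ with indices $a_0,\dots,a_q$, obtaining $v_0,\dots,v_q$ \label{line:coarse}
\ForAll{$i\in[q]$ concurrently}
  \State $Z_i\gets\{v: v_{i-1}\preceq_{U'}v\preceq_{U'}v_i\}$, with interval $[a_{i-1},a_i]$
  \State run Algorithm~\ref{alg:chain} in $Z_i$ with all indices $a_{i-1},a_{i-1}+1,\dots,a_i$ \label{line:fine}
\EndFor
\State return the nodes elected in Line~\ref{line:fine}
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:path}
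Let $U$ be a region of height at most $h$ such that $U[a]=\{r\}$ and $r\preceq_U v$ for all $v\in U$. Let $\emptyset\ne X\subseteq U\setminus\{r\}$ and $\lambda\ge1$. Algorithm~\ref{alg:path} takes $O(h+w^2+\lambda)$ ticks. With probability at least $1-(h+1)2^{-\lambda}$, it returns the node set of an outward path in $U$ from $r$ to a node of $X$.
\end{lemma}

\begin{proof}
For Line~\ref{line:last}, each node of $X$ sends inward the $h$-bit unit vector that indicates its layer. The node $r$ learns $b'$ from the result and sends it outward. Line~\ref{line:trim} takes one more inward wave. These steps cost $O(h)$ ticks. The region $U'$ is proper, and $U'[b']\subseteq X$.

By Lemma~\ref{lem:chain}, Line~\ref{line:coarse} takes $O(h+w+\lambda)$ ticks and fails with probability at most $2^{-\lambda}$. Suppose that it succeeds. Each $Z_i$ is found in $O(w)$ ticks by an outward wave from $v_{i-1}$ and an inward wave from $v_i$, both confined to the interval $[a_{i-1},a_i]$ of $U'$. The region $Z_i$ is proper, with first layer $\{v_{i-1}\}$ and last layer $\{v_i\}$. These regions are pairwise compatible and have height at most $w$.

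By Lemma~\ref{lem:chain} again, Line~\ref{line:fine} takes $O(w^2+\lambda)$ ticks. For each $i$, except with probability $2^{-\lambda}$, it elects exactly one node in each layer of $Z_i$, and each elected node is a parent of the next. This is an outward path from $v_{i-1}$ to $v_i$. The $q\le h$ paths concatenate to an outward path from $r$ to $v_q\in X$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
After the wake-up phase, apply Lemma~\ref{lem:path} to $U=\SP_J$ with interval $[0,\jmax]$, taking $r=s$, $X=Y_J$, and $\lambda=\lceil\log((\jmax+1)/\eps)\rceil$. The returned nodes output $1$ and all others output $0$. An outward path from $s$ is a shortest path, so the output is correct with probability at least $1-\eps$. Since $\jmax\le D$, the total time is $O(D+w^2+\log(1/\eps))$. The last claim of the theorem is the case $\eps=N^{-c}$.
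\end{proof}

\section{Shortest-path Tree Construction}
\label{sec:tree}

Throughout this section we fix a sufficiently large constant $c'$ and set
\[
\lambda=\lceil c'\log N\rceil,\qquad M=24\lambda,\qquad K=M\lambda .
\]
Each node draws a random $\lambda$-bit \emph{name}. The names are distinct except with probability $n^22^{-\lambda}$. Until the final union bound we condition on this event, which is independent of all other random choices.

Let $q=\lceil\jmax/\lambda\rceil$, and let $\ell_i=\min\{i\lambda,\jmax\}$ for $0\le i\le q$. For $i\in[q]$, the \emph{block} $B_i$ is the region of all nodes in layers $\ell_{i-1},\dots,\ell_i$. The blocks are pairwise compatible. We will select a set $R_i\subseteq\Layer_{\ell_{i-1}}$ of \emph{portals} in the first layer of each block. With $R_{q+1}=\emptyset$, the \emph{terminals} of $B_i$ are the nodes of
\[
X_i=R_{i+1}\cup\bigl((Y_J\cap B_i)\setminus\Layer_{\ell_{i-1}}\bigr).
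\]
A node is a terminal of at most one block. The task of $B_i$ is to connect all of $X_i$ to $R_i$ while using every node of $R_i$.

\subsection{Tickets}
\label{sec:tickets}

\begin{lemma}[census]
\label{lem:census}
Let $U$ be a region with interval $[a,b]$ and height at most $\lambda$, and let each $u\in U[a]$ hold a set $F(u)\subseteq[K]$. In $O(\lambda^3)$ ticks, every $v\in U$ can learn, for every $k\in[K]$, whether the number of nodes $u\in U[a]$ with $u\preceq_U v$ and $k\in F(u)$ is zero, one, or larger.
\end{lemma}

\begin{proof}
Each $u\in U[a]$ sends outward a string with $K$ fields of $2\lambda$ bits. Field $k$ contains the codeword of the name of $u$ if $k\in F(u)$, and is zero otherwise. Since names are distinct, $v$ receives the zero string in this field in the first case, a codeword in the second, and neither in the third.
\end{proof}

To \emph{issue tickets} in such a region $U$, each $u\in U[a]$ draws fresh independent geometric variables $g_1(u),\dots,g_M(u)$ and takes the tickets
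\[
\tau_t(u)=t\lambda+1-\min\{g_t(u),\lambda\},\qquad t\in[M].
\]
Ticket $\tau_t(u)$ lies in the \emph{window} $\{(t-1)\lambda+1,\dots,t\lambda\}$. The region then runs a census in which $F(u)$ is the set of tickets of $u$.

Consider a node $v\in U$ for which $A(v)=\{u\in U[a]: u\preceq_U v\}$ is nonempty. An index $t$ is \emph{good} for $v$ if exactly one node of $A(v)$ attains $\min_{u\in A(v)}\tau_t(u)$. That node is the \emph{$t$-nominee} of $v$. The census tells $v$ which indices are good for it, and for each of them the ticket of the nominee. Whether $t$ is good for $v$ depends only on the variables $g_t(u)$ with $u\in A(v)$. By Lemma~\ref{lem:geom},
\begin{equation}
\label{eq:good}
\Pr(t\text{ is good for }v)\ge\tfrac12-n2^{-\lambda}\ge\tfrac13 .
\end{equation}

\subsection{Selecting the Portals}

The portals of one block are terminals of the next block inwards. Finishing each block before starting the next would cost $\Theta(\lambda^2)$ ticks per block, which is too slow. Algorithm~\ref{alg:portals} instead partitions the blocks into \emph{groups} of $\lambda$ consecutive blocks, with the outermost group possibly smaller, and lets all blocks of a group work together. In each trial, $X_i$ denotes the set of terminals at the start of that trial.

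\begin{algorithm}[ht]
\caption{Portal selection}
\label{alg:portals}
\begin{algorithmic}[1]
\State issue tickets in all blocks concurrently; \ $R_i\gets\emptyset$ for all $i$
\For{each group, from the outermost to the innermost}
  \For{trial $t=1,\dots,M$}
    \ForAll{blocks $B_i$ of the group concurrently}
      \State the nodes of $R_i$ send a $1$ outward; terminals that do not receive it are \emph{pending}
      \ForAll{pending $x\in X_i$ for which $t$ is good, in one inward wave}
        \State $x$ sends the ticket of its $t$-nominee, as a unit vector indexed by window $t$
      \EndFor
      \ForAll{$u\in\Layer_{\ell_{i-1}}$ that receive a $1$ at position $\tau_t(u)$}
        \State $u$ joins $R_i$ with \emph{rank} $\rho(u)\gets\tau_t(u)$
      \EndFor
    \EndFor
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:portals}
Algorithm~\ref{alg:portals} takes $O(D+\lambda^3)$ ticks. With probability at least $1-ne^{-\lambda}$, its final sets satisfy the following for every $i\in[q]$.
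\begin{enumerate}
\item[(P1)] Every $x\in X_i$ has an ancestor in $R_i$.
\item[(P2)] For every $u\in R_i$ there is an $x\in X_i$ such that $u\preceq x$ and every other ancestor of $x$ in $R_i$ has rank larger than $\rho(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Issuing tickets takes $O(\lambda^3)$ ticks. A trial takes $O(\lambda)$ ticks, so a group takes $O(\lambda^2)$. There are $O(1+D/\lambda^2)$ groups, which gives the time bound.

Suppose that $u$ joins $R_i$ in trial $t$. Then it is an ancestor of a pending terminal $x$ that sent the ticket $\tau_t(u)$. Only one ancestor of $x$ in $\Layer_{\ell_{i-1}}$ holds this ticket, so $u$ is the $t$-nominee of $x$. Conversely, the $t$-nominee of every pending terminal for which $t$ is good does join. A pending terminal has no ancestor in $R_i$ at the start of the trial, so no node joins twice and ranks are well defined.

For (P2), take $u$, $t$, and $x$ as above. Terminal sets only grow, so $x$ belongs to the final set $X_i$. Any other ancestor $u'$ of $x$ in the final set $R_i$ joined in a trial $t'\ge t$, because $x$ was pending in trial $t$. If $t'>t$, then $\rho(u')$ lies in a later window than $\rho(u)$. If $t'=t$, then $\rho(u')=\tau_t(u')>\tau_t(u)$ because $u$ is the nominee. Thus (P2) always holds.

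For (P1), fix a group. The sets $R_i$ and $X_i$ of its blocks do not change after its last trial. For the analysis, place a token on each terminal of these blocks before the first trial. In trial $t$, a token on a terminal $x$ behaves as follows.
\begin{itemize}
\item If $x$ is not pending, the token is removed.
\item If $x$ is pending and $t$ is not good for $x$, the token stays.
\item If $x$ is pending and $t$ is good for $x$, the token moves to the $t$-nominee of $x$. If $x$ is a terminal of the innermost block of the group, the token is then removed.
\end{itemize}
After every trial, each terminal of the group that violates (P1) carries a token. To see this by induction, note first that an old terminal that still violates (P1) was pending and had no nominee, so it kept its token. A new terminal is the nominee of a pending terminal in the next block outwards, and it received that terminal's token. It therefore suffices to show that all tokens are removed.

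Fix a token. Let $\xi_t=1$ if it was removed before trial $t$ or if $t$ is good for its holder at the start of that trial, and let $\xi_t=0$ otherwise. The holder and the values $\xi_1,\dots,\xi_{t-1}$ are determined by the tickets of the earlier groups and by the tickets of this group with indices below $t$. The tickets of this group with index $t$ are independent of all these. By~\eqref{eq:good}, $\xi_t=1$ has conditional probability at least $1/3$. Hence $\sum_t\xi_t$ stochastically dominates a binomial variable with $M$ trials and mean $8\lambda$.

A token that survives all trials moved whenever $\xi_t=1$, and it moved fewer than $\lambda$ times. By the Chernoff bound, this has probability at most $\Pr(\sum_t\xi_t\le4\lambda)\le e^{-\lambda}$. There are at most $n$ tokens over all groups, and the lemma follows.
\end{proof}

\subsection{Filling the Blocks}

Assume from now on that (P1) and (P2) hold. The \emph{cell} of a portal $u\in R_i$ is the region
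\[
P_u=\{v\in B_i : u\preceq v,\text{ and every other ancestor of $v$ in $R_i$ has rank larger than }\rho(u)\},
\]
with the same interval as $B_i$. Let $B_i^+$ be the set of nodes of $B_i$ that have an ancestor in $R_i$. Its first layer is $R_i$, and it contains $X_i$ by (P1).

\begin{lemma}
\label{lem:cells}
Each cell $P_u$ with $u\in R_i$ satisfies the hypotheses of Lemma~\ref{lem:path} with $r=u$ and $X=X_i\cap P_u$. Distinct cells of one block are disjoint, and the cells of distinct portals of equal rank are compatible.
\end{lemma}

\begin{proof}
The first layer of $P_u$ is $\{u\}$. By (P2), the cell contains a node of $X_i$, and $u\notin X_i$. If $v\in P_u$ and $u\preceq v'\preceq v$, then every ancestor of $v'$ is an ancestor of $v$, so $v'\in P_u$. Hence $u\preceq_{P_u}v$ for all $v\in P_u$.

Disjointness within a block is immediate from the definition. Cells of different blocks are compatible because of their intervals. Finally, let $u,u'\in R_i$ be distinct, and suppose that a node of $P_{u'}$ is a parent of some $v\in P_u$. Then $u'\preceq v$, and so $\rho(u')>\rho(u)$. Thus no parent--child edge joins two cells of equal rank in one block.
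\end{proof}

Algorithm~\ref{alg:fill} first builds a path, called a \emph{spine}, in every cell. It then attaches the remaining terminals one layer at a time. For $\ell_{i-1}<j\le\ell_i$, it uses the region $H_j=B_i^+\cap(\Layer_{j-1}\cup\Layer_j)$ with interval $[j-1,j]$. These regions are pairwise compatible, and every node of $H_j[j]$ has a parent in $H_j$.

\begin{algorithm}[ht]
\caption{Tree construction from the portals}
\label{alg:fill}
\begin{algorithmic}[1]
\State run a census in all blocks, with $F(u)=\{\rho(u)\}$ for portals and $F(u)=\emptyset$ otherwise \label{line:census}
\For{$k=1,\dots,K$}
  \State run Algorithm~\ref{alg:path} concurrently in the cells of all portals of rank $k$, obtaining the spines \label{line:spines}
\EndFor
\State mark all terminals and all nodes on spines \label{line:mark}
\State issue tickets in all regions $H_j$ concurrently \label{line:issue}
\State for $v\in H_j[j]$, let $p(v)$ be its nominee in $H_j$ for its first good index, with ticket $\kappa(v)$ \label{line:parent}
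\ForAll{blocks $B_i$ concurrently}
  \For{$j=\ell_i$ down to $\ell_{i-1}+1$, in the region $H_j$}
    \State each marked $v\in H_j[j]$ on no spine of $B_i$ sends $\kappa(v)$ inward as a $K$-bit unit vector \label{line:call}
    \State mark each node of $H_j[j-1]$ that receives a $1$ at one of its tickets \label{line:called}
  \EndFor
\EndFor
\State marked nodes output $1$, and all others output $0$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:fill}
Algorithm~\ref{alg:fill} takes $O(\lambda^3)$ ticks. Given (P1) and (P2), the marked nodes form a $Y_J$-spanning shortest-path tree with probability at least $1-n(\lambda+2)2^{-\lambda}$.
\end{lemma}

\begin{proof}
Line~\ref{line:census} tells each node of $B_i$ whether it has an ancestor in $R_i$, what the smallest rank of such an ancestor is, and whether this rank occurs only once. The node thus knows whether it is in $B_i^+$, whether it is in a cell of $B_i$, and if so the rank of that cell. By Lemma~\ref{lem:cells}, the concurrent executions in Line~\ref{line:spines} do not interfere. By Lemma~\ref{lem:path}, each rank takes $O(\lambda+w^2)=O(\lambda)$ ticks, so all ranks take $O(K\lambda)=O(\lambda^3)$. Lines~\ref{line:census} and~\ref{line:issue} take $O(\lambda^3)$ ticks by Lemma~\ref{lem:census}. The last loop has at most $\lambda$ steps of $O(K)$ ticks. This proves the time bound.

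Except with probability $n(\lambda+1)2^{-\lambda}$, every portal $u\in R_i$ obtains a spine that is an outward path in $P_u$ from $u$ to a node of $X_i$. By~\eqref{eq:good}, the probability that some node has no good index in Line~\ref{line:parent} is at most $n(2/3)^M\le n2^{-\lambda}$; such a node sends nothing in Line~\ref{line:call}. Assume that neither failure occurs. The node $p(v)$ is the only parent of $v$ in $H_j$ that holds the ticket $\kappa(v)$. Hence Line~\ref{line:called} marks exactly the nodes $p(v)$ of the senders $v$.

Let $\ell_{i-1}<j\le\ell_i$. We check that every node of $\Layer_j$ that is ever marked lies in $B_i^+$ and is marked before step $j$ of the last loop. This is clear for the terminals and spine nodes of $B_i$. For $j<\ell_i$, it is also clear for the nodes marked in step $j+1$. The only other case is a node of $\Layer_{\ell_i}$ that is marked by block $B_{i+1}$, either on a spine or in Line~\ref{line:called}. Such a node is in the first layer of $B_{i+1}^+$, which is $R_{i+1}\subseteq X_i$, so it is a terminal of $B_i$.

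We now assign a \emph{tree parent} to each marked $v\in\Layer_j$. If $v$ lies on a spine of $B_i$, we take its predecessor on that spine. There is only one such spine, because the cells of $B_i$ are disjoint. Otherwise $v$ was a sender in Line~\ref{line:call}, and we take $p(v)$. In both cases the tree parent is a marked neighbor of $v$ in $\Layer_{j-1}$. So the marked nodes form a tree rooted at $s$ in which every path from the root is a shortest path. The tree contains $Y_J$, since all nodes of $Y_J$ are terminals.

It remains to show that every marked node $v\notin Y_J$ is the tree parent of some node. If $v$ is a portal, its spine has at least one edge, and $v$ is the tree parent of the second node of that spine. If $v$ is not a portal, then it is not a terminal. In this case, if $v$ lies on a spine, it is not the last node, and it is the tree parent of the next one. If it lies on no spine, it was marked in Line~\ref{line:called} as $p(v')$ for a sender $v'$, and it is the tree parent of $v'$. Thus all leaves belong to $Y_J$, and the tree is the union of its paths from $s$ to $Y_J$.
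\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Run the wake-up phase, draw the names, and run Algorithms~\ref{alg:portals} and~\ref{alg:fill}. By Theorem~\ref{thm:wakeup} and Lemmas~\ref{lem:portals} and~\ref{lem:fill}, this takes $O(D+\lambda^3)=O(D+\log^3 n)$ rounds. The failure probability is at most
\[
n^22^{-\lambda}+ne^{-\lambda}+n(\lambda+2)2^{-\lambda},
\]
which is below $n^{-c}$ when $c'$ is large enough in terms of $c$.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

The proof is a standard symmetry argument. The corresponding bound of $\Omega(D+\log n)$ for leader election appears in~\cite{GH13}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a path of length $D$ from $s$ to the only destination $y$, and let $u$ be the neighbor of $s$ on it. Attach $n-D-2$ new leaves to $u$, and call the resulting graph $G^-$. The graph $G$ is obtained by adding a node $u'$ that has the same neighbors as $u$ and is not adjacent to $u$. It has $n$ nodes and diameter $D$, and every shortest path from $s$ to $y$ contains exactly one of $u$ and $u'$.

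Let round $1$ be the first round in which $y$ can act. The source must output $1$, and no beep reaches it before round $D$. Hence $T\ge D$.

Fix the random strings of all nodes other than $u$ and $u'$. For a random string $\omega$, run the same node programs on $G^-$, giving $\omega$ to $u$. Let $f(\omega)$ record the rounds among the first $T$ in which $u$ beeps, and whether by then it has output $0$, output $1$, or given no output. The function $f$ takes at most $3\cdot2^T$ values. By the Cauchy--Schwarz inequality, independent strings $\omega$ and $\omega'$ satisfy $f(\omega)=f(\omega')$ with probability at least $1/(3\cdot2^T)$.

Suppose that $f(\omega)=f(\omega')$. All nodes other than $u$ then behave identically in the two executions on $G^-$ during the first $T$ rounds. Now run the algorithm on $G$, giving $\omega$ to $u$ and $\omega'$ to $u'$. These two nodes run the same program, since the network is anonymous. By induction on the rounds, $u$ behaves as in the first execution on $G^-$, the node $u'$ behaves as $u$ does in the second, and all other nodes behave as in both. Indeed, $u$ and $u'$ beep in the same rounds, so their neighbors hear exactly what they hear in $G^-$. Consequently $u$ and $u'$ have the same output status after $T$ rounds, and the algorithm has failed.

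Averaging over the fixed strings gives $\eps\ge1/(3\cdot2^T)$, and so $T\ge\log(1/\eps)-2$. Together with $T\ge D\ge2$, this proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABLP91}
N.~Alon, A.~Bar-Noy, N.~Linial, and D.~Peleg.
A lower bound for radio broadcast.
\emph{J. Comput. Syst. Sci.}, 43(2), 1991.

\bibitem{APV91}
B.~Awerbuch, B.~Patt-Shamir, and G.~Varghese.
Self-stabilization by local checking and correction.
In \emph{FOCS}, 1991.

\bibitem{BGI92}
R.~Bar-Yehuda, O.~Goldreich, and A.~Itai.
On the time-complexity of broadcast in multi-hop radio networks: An exponential gap between determinism and randomization.
\emph{J. Comput. Syst. Sci.}, 45(1), 1992.

\bibitem{CK10}
A.~Cornejo and F.~Kuhn.
Deploying wireless networks with beeps.
In \emph{DISC}, 2010.

\bibitem{CD19}
A.~Czumaj and P.~Davies.
Communicating with beeps.
\emph{J. Parallel Distrib. Comput.}, 130, 2019.

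\bibitem{Dav23}
P.~Davies.
Optimal message-passing with noisy beeps.
In \emph{PODC}, 2023. arXiv:2303.15346.

\bibitem{DBB18}
F.~Dufoulon, J.~Burman, and J.~Beauquier.
Beeping a deterministic time-optimal leader election.
In \emph{DISC}, 2018.

\bibitem{DEG23}
F.~Dufoulon, Y.~Emek, and R.~Gelles.
Beeping shortest paths via hypergraph bipartite decomposition.
In \emph{ITCS}, 2023. arXiv:2210.06882.

\bibitem{FRPU94}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal.
Computing with noisy information.
\emph{SIAM J. Comput.}, 23(5), 1994.

\bibitem{FM85}
P.~Flajolet and G.~N. Martin.
Probabilistic counting algorithms for data base applications.
\emph{J. Comput. Syst. Sci.}, 31(2), 1985.

\bibitem{FSW14}
K.-T. Foerster, J.~Seidel, and R.~Wattenhofer.
Deterministic leader election in multi-hop beeping networks.
In \emph{DISC}, 2014. Full version: arXiv:2612.45888.

\bibitem{GKKM25}
P.~Garncarek, D.~R. Kowalski, S.~Kutten, and M.~A. Mosteiro.
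Beeping deterministic CONGEST algorithms in graphs.
In \emph{ESA}, 2025. arXiv:2502.13424.

\bibitem{GPX07}
L.~G\k{a}sieniec, D.~Peleg, and Q.~Xin.
Faster communication in known topology radio networks.
\emph{Distributed Computing}, 19(4), 2007.

\bibitem{GH13}
M.~Ghaffari and B.~Haeupler.
Near optimal leader election in multi-hop radio networks.
In \emph{SODA}, 2013. arXiv:1210.8439.

\bibitem{GHK15}
M.~Ghaffari, B.~Haeupler, and M.~Khabbazian.
Randomized broadcast in radio networks with collision detection.
\emph{Distributed Computing}, 28(6), 2015. arXiv:1404.0780.

\bibitem{Wil86}
D.~E. Willard.
Log-logarithmic selection resolution protocols in a multiple access channel.
\emph{SIAM J. Comput.}, 15(2), 1986.

\end{thebibliography}

\end{document}
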